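# Exact Expansion in Simple Poles: The Sharp Decay Threshold for Evenly Spread Pole Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple pole approximation replaces a stable transfer function by finitely many first order terms whose poles come from a space-filling selection. Every refinement of the selection changes all the residues. This article asks whether the residues can be chosen once, so that the transfer function equals an infinite series of simple poles, and how fast they can then decay. We answer this for pole sequences satisfying upper and lower density bounds and a polynomial separation condition. For any nondecreasing $\omega\ge0$, every stable, strictly proper, rational transfer function has an expansion with residue tails $O(e^{-\omega(n)})$ if and only if $\sum_k\sqrt{\omega(k)}\,k^{-3/2}<\infty$. When this sum diverges, such a series is determined by its values on any set of positive area. The threshold differs from the classical one for unrestricted poles. For asymptotically uniform poles and $\omega(k)\sim k/\log^a k$ with $a>2$, the worst-case weighted size of the residues is doubly exponential in a power of the target's time constant, and we find the power and its leading constant. The union of the Archimedes spiral selections satisfies all of the assumptions.

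## I. Introduction

Convex formulations of optimal control design are posed over an infinite dimensional Hardy space, which must be approximated before they can be solved. Fisher, Hug, and Dörfler [1] proposed the simple pole approximation (SPA) for this purpose. A finite set $\mathcal P$ of stable poles is fixed, and a transfer function $S$ is approximated by $\sum_{p\in\mathcal P}G_p/(z-p)$. They proved that the error tends to zero along every space-filling sequence of selections, and obtained the rate $n^{-1/2}$ for selections on an Archimedes spiral.

Their approximations are not the partial sums of a series. Each refinement discards the previous residues, and near a repeated pole of $S$ the new residues grow without bound. In contrast, finite impulse response approximations truncate one series with geometrically decaying coefficients. It is therefore natural to ask whether a space-filling sequence also supports exact expansions
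$$S(z)=\sum_{k=1}^\infty \frac{G_k}{z-p_k},\qquad |z|>1, \tag{1}$$
and, if so, how quickly the residues $G_k$ can decay.

Series of this form are known as Borel or Wolff–Denjoy series; see [2] for their history. Wolff [3] found a nontrivial one with summable residues that vanishes outside a disk. Denjoy [4] obtained residues of size $\exp(-k^{1/2-\epsilon})$, and Beurling [5] showed that geometric decay is impossible. Leont'eva [6] expanded analytic functions in such series, and Brown, Shields, and Zeller [7] studied which pole sets carry a vanishing series with summable residues.

The closest earlier result is due to Sibilev [8]. For sufficiently regular $\omega$, residues of size $O(e^{-\omega(k)})$ are determined by the sum of the series near infinity, for *every* bounded pole sequence, exactly when $\sum_k\omega(k)/k^2=\infty$. When this sum converges, the counterexample is free to choose its own poles. The theorem therefore does not decide what happens for a sequence prescribed in advance, as in SPA.

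We show that for evenly spread poles (Assumptions A1–A2 below) the deciding quantity is instead
$$J(\omega)=\sum_{k=1}^\infty\frac{\sqrt{\omega(k)}}{k^{3/2}}.$$
If $J(\omega)<\infty$, every $S$ has an expansion with residue tails $O(e^{-\omega(n)})$. If $J(\omega)=\infty$, the only such expansions are finite partial fraction decompositions. No regularity of $\omega$ beyond monotonicity is needed. For residues of size $\exp(-k/\log^a k)$, the critical exponent is thus $a=2$, compared with $a=1$ for unrestricted poles. We are not aware of an earlier sharp criterion for prescribed space-filling poles.

Since separation of time scales is a main motivation for SPA, we also determine the cost of expanding a slow pole, for asymptotically uniform poles and $a>2$. We then verify all assumptions for the union of the spiral selections of [1]. There, the residues on the $n$th selection can decay like $\exp(-n^2/\log^{2+\epsilon}n)$, but in general not like $\exp(-n^2/\log^2 n)$.

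Section II fixes notation, Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries and Notation

We write $\mathbb D$ for the open unit disk, $B(w,s)$ for the open disk with center $w$ and radius $s$, and $\overline B_r=\{|z|\le r\}$. The area of $E\subset\mathbb C$ is $|E|$, cardinality is $\#$, the distance from $z$ to $E$ is $d(z,E)$, and Hausdorff distance is $d_H$. Squares are half-open and parallel to the axes. The mean of $u$ over the circle $\partial B(w,s)$ is $\langle u\rangle_{w,s}$. As in [1], $\frac1z\mathcal{RH}_\infty$ consists of the real, rational, stable, strictly proper transfer matrices of a fixed size.

A *pole list* is a sequence $\{p_k\}_{k\ge1}$ of distinct points of $\mathbb D$, and $\mathcal Z_n=\{p_1,\dots,p_n\}$. The list is *symmetric* if $\overline{p_k}\in\{p_{k-1},p_k,p_{k+1}\}$ for all $k$. A *weight* is a nondecreasing function $\omega:\mathbb N\to[0,\infty)$. For an unbounded weight, set
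$$N(t)=\#\{k:\omega(k)\le t\}.$$
Residues $\{G_k\}$ *decay at rate $\omega$* if $\sum_{k\ge n}\|G_k\|\le Ce^{-\omega(n)}$ for some $C$ and all $n$.

Comparison with a disk of equal area gives
$$\int_E\frac{dA(z)}{|z-p|}\le 2\sqrt{\pi|E|}. \tag{2}$$
Hence, if $\sum|c_k|<\infty$, the series $F(z)=\sum c_k/(z-p_k)$ converges absolutely almost everywhere and in $L^1_{\rm loc}(\mathbb C)$. As distributions, $\bar\partial F=\pi\sum c_k\delta_{p_k}$.

We use Jensen's formula in the following form. If $H$ is rational, its finite poles are simple and lie in a finite set $X$, and $w\notin X$, then
$$\log|H(w)|\le\langle\log|H|\rangle_{w,s}+\sum_{p\in X}\log^+\frac{s}{|w-p|}. \tag{3}$$
Averaging over radii shows that (3) also holds with the mean over $B(w,s)$.

## III. Main Results

### A. Expansion in Simple Poles

The following assumptions describe how evenly a pole list fills the disk. They involve a fixed $\beta\in(0,\frac12)$, and A1–A2 are required only for sufficiently large $n$.

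*(A1) There are $\rho_-\in(0,1]$, $\alpha>0$, and subsets $\mathcal Z_n'\subset\mathcal Z_n$ with mutual distances at least $n^{-\alpha}$, such that $\#(\mathcal Z_n'\cap Q)\ge\rho_- n|Q|/\pi$ for every square $Q\subset\mathbb D$ of side $n^{-\beta}$.*

*(A2) There is $\rho_+<\infty$ such that $\#(\mathcal Z_n\cap Q)\le\rho_+n|Q|/\pi$ for every square $Q$ of side $n^{-\beta}$.*

*(A3) Assumptions A1–A2 hold for every choice of $0<\rho_-<1<\rho_+$.*

Assumption A1 holds if $d_H(\mathcal Z_n,\overline{\mathbb D})=O(n^{-1/2})$, by taking a maximal $n^{-1/2}$-separated subset. Assumption A2 holds if the points of $\mathcal Z_n$ are at least $cn^{-1/2}$ apart. Both allow considerable irregularity below the scale $n^{-\beta}$, which is what makes them verifiable for the spiral.

**Theorem 1 (Simple Pole Expansion).** *Assume A1, and let $\omega$ be a weight with $J(\omega)<\infty$. Let $S\in\frac1z\mathcal{RH}_\infty$ have its poles in $\{|z|<R\}$, where $R<1$, and let $k_0\ge0$. Then $S$ has an expansion (1) with*
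$$\sum_k\|G_k\|e^{\omega(k)}<\infty,$$
*in which $G_k=0$ whenever $|p_k|>R$ or $k\le k_0$. In particular, in both the $\mathcal H_2$ and $\mathcal H_\infty$ norms,*
$$\Big\|S-\sum_{k\le n}\frac{G_k}{z-p_k}\Big\|=O(e^{-\omega(n)}).$$
*If the list is symmetric, conjugate poles can be given conjugate residues.*

These expansions are never unique. Given an expansion of $S\ne0$ with $G_j\neq0$, subtracting one with $k_0=j$ gives a nontrivial expansion of zero.

Theorem 1 also applies to selections that are not nested, provided their geometric convergence rate holds in Hausdorff distance.

**Corollary 1 (Expansion from a Geometric Rate).** *Let $\mathcal P_n\subset\mathbb D$ be finite nonempty sets with $d_H(\mathcal P_n,\overline{\mathbb D})=O(n^{-\kappa})$, where $\kappa>0$. Let $\phi$ be a weight with $\sum\sqrt{\phi(n)}\,n^{-1-\kappa}<\infty$. Then every $S\in\frac1z\mathcal{RH}_\infty$ can be written, for $|z|>1$, as*
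$$S(z)=\sum_n\sum_{p\in\mathcal P_n}\frac{G_p^n}{z-p},\qquad \sum_n e^{\phi(n)}\sum_{p\in\mathcal P_n}\|G^n_p\|<\infty.$$

### B. Uniqueness and the Decay Threshold

The converse requires only the upper density bound.

**Theorem 2 (Uniqueness).** *Assume A2, and let $\omega$ be a weight with $J(\omega)=\infty$.*

*(i) If the scalars $\{c_k\}$ decay at rate $\omega$ and $\sum c_k/(z-p_k)$ vanishes on a subset of $\mathbb C$ of positive area, then $c_k=0$ for all $k$.*

*(ii) If $S\in\frac1z\mathcal{RH}_\infty$ has an expansion (1) whose residues decay at rate $\omega$, then only finitely many residues are nonzero. Thus the poles of $S$ are simple and belong to the list.*

Under A1–A2, it follows that every $S$ has an expansion at rate $\omega$ if and only if $J(\omega)<\infty$. The single function $S=1/z^2$ already detects the threshold. The set in (i) may lie inside $\mathbb D$, among the poles.

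The following heuristic explains the form of $J$ and is not used in the proofs. The dual problem concerns polynomials with $|f(p_k)|\le e^{\omega(k)}$. Where $u=\log|f|$ is well above $t$, the polynomial must have a zero close to each point of $\mathcal Z_{N(t)}$. For uniform poles this suggests $\Delta u\ge2N(u)$. Keller [9] and Osserman [10] showed that solutions of such an inequality have universal interior bounds when $\int^\infty(\int_0^tN)^{-1/2}dt<\infty$, and this condition is equivalent to $J(\omega)<\infty$.

The link between vanishing series and diagonal operators, which goes back to Wermer [11], gives the threshold a system theoretic meaning.

**Corollary 2 (Approximate Controllability).** *Assume A1–A2, and let $\omega$ be a weight with $\sum e^{-\omega(k)}<\infty$. Consider the system $x_k^+=p_kx_k+e^{-\omega(k)}u$ on complex $\ell^2$, with input $u\in\mathbb C$. The states reachable from zero are dense if and only if $J(\omega)=\infty$.*

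### C. Cost of a Slow Pole

We next consider how the residues in Theorem 1 grow as a pole of the target approaches the unit circle. For $q\in\mathbb D$, let
$$\Lambda(q)=\inf\Big\{\sum_k|c_k|e^{\omega(k)}:\ \sum_k\frac{c_k}{z-p_k}=\frac1{z-q}\ \text{ for }|z|>1\Big\}.$$

**Theorem 3 (Sharp Cost of Expansion).** *Assume A3, and let $\omega$ be a weight with $\omega(k)\sim k/\log^ak$, where $a>2$. Then, as $r\to1$,*
$$\log\log\sup_{|q|=r}\Lambda(q)\ \sim\ \left(\frac{\sqrt2}{(a-2)(1-r)}\right)^{2/(a-2)}.$$

For example, when $a=4$, the worst-case cost at time constant $\tau=1/(1-r)$ is $\exp\exp((1+o(1))\tau/\sqrt2)$. So the decay rate in Theorem 1 is the same for every target, but the constant in front of it depends very strongly on the slowest time scale.

### D. Archimedes Spiral Pole Selection

The spiral selections of [1] are
$$\mathcal P_n=\Big\{\sqrt{k/n}\;e^{\pm2i\sqrt{\pi k}}:1\le k<n\Big\},\qquad n\ge2. \tag{4}$$
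They are not nested. The *spiral list* is obtained by listing $\mathcal P_2,\mathcal P_3,\dots$ in order, with conjugate poles adjacent.

**Theorem 4 (Uniformity of the Spiral).** *The spiral list consists of distinct points and satisfies A3 with $\beta=1/10$.*

**Corollary 3 (Spiral Decay Threshold).** *Let $\phi$ be a weight and let $\mathcal P_n$ be given by (4). Every $S\in\frac1z\mathcal{RH}_\infty$ has an expansion*
$$S(z)=\sum_{n\ge2}\sum_{p\in\mathcal P_n}\frac{G_p}{z-p},\qquad \sum_{n\ge\nu}\sum_{p\in\mathcal P_n}\|G_p\|=O(e^{-\phi(\nu)}),$$
*if and only if $\sum_n\sqrt{\phi(n)}/n^2<\infty$. If this sum diverges, every such expansion is finite.*

Corollary 1 with $\kappa=1/2$ would give only $\phi(n)=n/\log^{2+\epsilon}n$. The additional factor of $n$ arises because the first $n$ spirals together supply about $n^2$ evenly spread poles.

## IV. Proofs

### A. Proofs of Theorem 1 and Corollary 1

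We first rewrite $J(\omega)$ as a sum of lengths and estimate logarithmic sums over the poles. This leads to a local interpolation inequality, which is iterated to solve the dual problem.

**Lemma 1.** *Let $\omega$ be an unbounded weight and let $\lambda>1$. Then $J(\omega)<\infty$ if and only if $\sum_{j\ge0}\sqrt{\lambda^j/(N(\lambda^j)+1)}<\infty$.*

*Proof.* Up to constant factors, $(N(t)+1)^{-1/2}$ equals $\sum_{k:\,\omega(k)>t}k^{-3/2}$. The series in the lemma is therefore comparable to
$$\sum_kk^{-3/2}\sum_{j\ge0:\ \lambda^j<\omega(k)}\lambda^{j/2}.$$
When $\omega(k)>1$, the inner sum is comparable to $\sqrt{\omega(k)}$. ∎

**Lemma 2.** *The following hold as $n\to\infty$, uniformly in $w$ and in $s\in[n^{-\beta/2},1]$.*

*(a) Assume A2 and fix $\alpha'>0$. If $d(w,\mathcal Z_n)\ge n^{-\alpha'}$, then*
$$\sum_{k\le n}\log^+\frac s{|w-p_k|}\le(\rho_++o(1))\frac{ns^2}2.$$

*(b) Assume A1. If $B(w,s)\subset\mathbb D$, there is a set $X\subset\mathcal Z_n\cap B(w,s)$ of $m=(\rho_-+o(1))ns^2$ points such that*
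$$\prod_{p\in X}\frac{|w-p|}s\le e^{-(1/2-o(1))m},\qquad \prod_{p'\in X\setminus\{p\}}\frac{|p-p'|}s\ge e^{-m}\quad(p\in X).$$

*Proof.* Tile the plane by squares of side $\ell=n^{-\beta}$, and note that $\ell/s\le n^{-\beta/2}$. Put $\psi(x)=\log^+(s/x)$, so that $\int\psi(|\zeta|)\,dA=\pi s^2/2$.

Suppose a set $Y$ has at most $M$ points in each tile, and $d(z,Y)\ge n^{-\alpha'}$. At most $100M$ of its points lie within $4\ell$ of $z$. Every other $p\in Y$ satisfies $\psi(|z-p|)\le\psi(|z-\zeta|-2\ell)$ for all $\zeta$ in its tile. Therefore
$$\sum_{p\in Y}\psi(|z-p|)\le100M\alpha'\log n+\frac M{\ell^2}\int_{|\zeta|>2\ell}\psi(|\zeta|-2\ell)\,dA=(1+o(1))\frac{M\pi s^2}{2\ell^2}. \tag{5}$$
Taking $M=\rho_+n\ell^2/\pi$ proves (a).

For (b), choose exactly $M=\lceil\rho_-n\ell^2/\pi\rceil$ points of $\mathcal Z_n'$ from each tile contained in $B(w,s)$. These tiles cover $B(w,s-2\ell)$ and $n\ell^2\to\infty$, so
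$$m=(1+o(1))M\pi s^2/\ell^2=(\rho_-+o(1))ns^2.$$
The second product bound follows from (5) with $z=p$ and $Y=X\setminus\{p\}$. The first follows from
$$\sum_{p\in X}\psi(|w-p|)\ge\frac M{\ell^2}\int_{|\zeta|<s-2\ell}\psi(|\zeta|+2\ell)\,dA=\Big(\frac12-o(1)\Big)m.\qquad∎$$

The next lemma applies the classical Hermite–Walsh interpolation formula [12] to these nodes.

**Lemma 3.** *Assume A1 and fix $\rho\in(0,\rho_-)$. For all large $n$, every disk $B=B(w,s)\subset\mathbb D$ with $s\ge n^{-\beta/2}$, and every bounded holomorphic $g$ on $B$,*
$$|g(w)|\le e^{3ns^2}\max_{\mathcal Z_n\cap B}|g|+e^{-\rho ns^2/2}\sup_B|g|.$$

*Proof.* Take $X$ from Lemma 2(b), and rescale so that $B=\mathbb D$ and $w=0$. The claim is trivial if $0\in X$. Otherwise, let $\Pi(z)=\prod_{p\in X}(z-p)/(1-\bar pz)$. For $x<1$ close to $1$, the residue theorem gives
$$g(0)=\frac1{2\pi i}\oint_{|z|=x}\frac{g(z)\Pi(0)}{z\Pi(z)}\,dz-\sum_{p\in X}\frac{g(p)\Pi(0)}{p\,\Pi'(p)}.$$
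Letting $x\to1$ bounds the integral term by $|\Pi(0)|\sup|g|\le e^{-\rho ns^2/2}\sup|g|$. Also, $|\Pi(0)/p|\le1$ and $|\Pi'(p)|\ge(2e)^{-m}$. The coefficients in the sum thus have total modulus at most $m(2e)^m\le(4e)^m\le e^{3ns^2}$. ∎

We iterate this inequality in the manner of Domar's argument for subharmonic minorants [13].

**Lemma 4.** *Assume A1 and $J(\omega)<\infty$, and let $0<r<R<1$. There is a constant $C$ such that every polynomial $f$ satisfies*
$$\max_{\overline B_r}|f|\le C\sup_{k:\,|p_k|\le R}|f(p_k)|e^{-\omega(k)}.$$

*Proof.* The idea is that a large value of $f$ forces a much larger value nearby, and that the distances traveled are summable.

Adding $k^{1-\beta}$ to $\omega(k)$ keeps $J(\omega)$ finite and strengthens the claim, so assume $\omega(k)\ge k^{1-\beta}$. By homogeneity, it suffices to bound $f$ when the supremum on the right is at most $1$. Put $M(x)=\log\max_{\overline B_x}|f|$.

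For large $t$, let $n=N(t)$ and $s(t)=\sqrt{t/n}$. Since $t\ge\omega(n)\ge n^{1-\beta}$, we have $s(t)\ge n^{-\beta/2}$. Moreover, $|f|\le e^t$ on $\mathcal Z_n\cap\overline B_R$. With $\gamma=\rho_-/4$, Lemma 3 gives
$$e^{M(x)}\le e^{4t}+e^{M(x+s(t))-\gamma t}\qquad\text{whenever }x+s(t)\le R.$$
Let $\lambda=1+\gamma/10$. For such $x$, and for $t$ above a threshold independent of $f$, it follows that
$$M(x)\ge5t\quad\Longrightarrow\quad M(x+s(t))\ge5t+\gamma t-\log2\ge5\lambda t. \tag{6}$$
By Lemma 1, choose $j_0$ so that $\lambda^{j_0}$ exceeds this threshold and $\sum_{j\ge j_0}s(\lambda^j)\le R-r$. If $M(r)\ge5\lambda^{j_0}$, repeated use of (6) gives $M(R)\ge5\lambda^j$ for every $j$, which is impossible. Hence $M(r)<5\lambda^{j_0}$. ∎

*Proof of Theorem 1.* Deleting finitely many poles preserves A1 after reducing $\rho_-$, and shifting the index of $\omega$ preserves finiteness of $J$. So we may take $k_0=0$. We may also assume that $\omega$ is unbounded and, working entrywise, that $S$ is scalar.

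Choose $r<R$ larger than the moduli of the poles of $S$. For polynomials $f$, define
$$\mathcal L(f)=\frac1{2\pi i}\oint_{|z|=r}S(z)f(z)\,dz.$$
By Lemma 4, $\mathcal L$ is a bounded linear function of the sequence $(f(p_k)e^{-\omega(k)})_{|p_k|\le R}$, which lies in the Banach space of sequences tending to zero. The dual of that space is $\ell^1$. By the Hahn–Banach theorem, there are $G_k$, vanishing when $|p_k|>R$, such that
$$\sum|G_k|e^{\omega(k)}<\infty,\qquad \mathcal L(f)=\sum G_kf(p_k).$$
Taking $f=z^j$ for $j\ge0$ shows that the two sides of (1) have the same Laurent coefficients at infinity. They therefore agree for $|z|>R$. The truncation bound follows from $|z-p_k|\ge1-R$ on the unit circle.

For a symmetric list, first apply the result with $\omega(k+1)$ and $k_0+1$. Then average the expansion of $S(z)$ with the resulting expansion of $\overline{S(\bar z)}=S(z)$. ∎

*Proof of Corollary 1.* Let $X_j$ be a maximal $2^{-j\kappa}$-separated subset of $\mathcal P_{2^j}$. Then $d_H(X_j,\overline{\mathbb D})=O(2^{-j\kappa})$. By comparing areas, both $\#X_j$ and $K_j=\#(X_0\cup\dots\cup X_j)$ are comparable to $4^{j\kappa}$.

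List $X_0,X_1,\dots$ in order, omitting repetitions. For $K_j\le n<K_{j+1}$ we have $X_j\subset\mathcal Z_n$, so $d_H(\mathcal Z_n,\overline{\mathbb D})=O(n^{-1/2})$ and A1 holds. Set $\omega(k)=\phi(2^j)$ for $K_{j-1}<k\le K_j$, where $K_{-1}=0$. Then
$$J(\omega)\le C\sum_j2^{-j\kappa}\sqrt{\phi(2^j)}<\infty,$$
and Theorem 1 applies. ∎

### B. Proofs of Theorem 2 and Corollary 2

Write $F=\sum_kc_k/(z-p_k)$, and let $F_n$ be the sum over $k\le n$. Lemma 5 shows that smallness of $F$ spreads over a distance of order $\sqrt{t/n}$, at the price of a constant factor in the exponent $t$. When $J(\omega)=\infty$, these distances have an infinite sum. Passing through successive levels of smallness in this way is familiar from Bang's treatment of quasianalytic classes [14].

**Lemma 5.** *Assume A2. There are $\eta\in(0,1)$ and $t_*$ with the following property. Suppose that*
$$\sum_k|c_k|\le1,\qquad t_*\le t\le n,\qquad \sum_{k>n}|c_k|\le e^{-t},\qquad \delta:=\eta\sqrt{t/n}\ge n^{-\beta/2}.$$
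*Then $\delta^2\ge t^{-2\beta}$, and there is a set $\mathcal E$ with $|\mathcal E|\le4/t$ such that, for all $z\notin\mathcal E$,*
$$\big|\{\zeta\in B(z,\delta):|F(\zeta)|\le e^{-t}\}\big|\ge\frac{\delta^2}{10}\quad\Longrightarrow\quad|F(z)|\le e^{-\eta t}. \tag{7}$$

*Proof.* Choose $0<\eta\le1/400$ with $\rho_+\eta^2\le1/1000$. The hypothesis on $\delta$ gives $t\ge n^{1-\beta}\ge\sqrt n$, so $\delta^2\ge n^{-\beta}\ge t^{-2\beta}$.

Let $Y$ be the bounded set where the series fails to converge absolutely or $|F-F_n|>e^{-t/2}$. By (2), $e^{-t/2}|Y|\le2e^{-t}\sqrt{\pi|Y|}$, so $|Y|\le4\pi e^{-t}$. Put
$$\mathcal E=Y\cup\bigcup_{k\le n}B(p_k,1/n).$$
For large $t$ we have $|\mathcal E|\le4/t$ and $|Y|\le\delta^2/20$.

Let $z\notin\mathcal E$ satisfy the hypothesis of (7). Then $|F_n|\le2e^{-t/2}\le e^{-t/3}$ on a subset of $B(z,\delta)$ of area at least $\delta^2/20$. By (2) and concavity, the mean of $\log(1+|F_n|)$ over $B(z,\delta)$ is at most $\log(1+2/\delta)=O(\log t)$. The disk version of (3) and Lemma 2(a) now give, for large $t$,
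$$\log|F_n(z)|\le-\frac t{60\pi}+O(\log t)+\rho_+\eta^2t\le-\frac t{300}.$$
Hence $|F(z)|\le e^{-t/300}+e^{-t/2}\le e^{-\eta t}$. ∎

*Proof of Theorem 2.* We start at a density point of the zero set of $F$, and use Lemma 5 to spread smallness over the whole plane.

Let $z_0$ be a density point of $E=\{F=0\}$. Choose $\epsilon\in(0,1]$ so that $|E\cap B(z_0,x)|\ge x^2$ for $x\le\epsilon$. Replace $\omega(k)$ by $\min\{\omega(k),\epsilon^2k\}$. The sum $J$ still diverges: either only finitely many terms change, or infinitely many blocks $[k,2k]$ each contribute at least $\epsilon/3$. After scaling the residues, assume $\sum_{k\ge n}|c_k|\le e^{-\omega(n)}$.

Set
$$t_j=\eta^{-j},\qquad n_j=N(t_j)+1,\qquad \delta_j=\eta\sqrt{t_j/n_j}.$$
Since $t_j<\omega(n_j)\le\epsilon^2n_j$, we have $t_j\le n_j$, $\delta_j\le\epsilon$, and $\sum_{k>n_j}|c_k|\le e^{-t_j}$. Call $j$ *good* if $\delta_j\ge n_j^{-\beta/2}$. The other indices satisfy $\delta_j<t_j^{-\beta/2}$, which is summable. By Lemma 1,
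$$\sum_{j\text{ good}}\delta_j=\infty. \tag{8}$$

Fix a good index $i$ so large that Lemma 5 applies, with $4/t_j\le\delta_j^2/20$, for every good $j\ge i$. Write $\mathcal E_j$ for the exceptional sets. Let $j_1>\dots>j_m=i$ be good indices, and put $r_0=0$ and $r_l=(\delta_{j_1}+\dots+\delta_{j_l})/4$. We claim that
$$|F|\le e^{-\eta t_{j_l}}\quad\text{on }B(z_0,r_l)\setminus\mathcal E_{j_l},\qquad 1\le l\le m. \tag{9}$$
We argue by induction on $l$. Let $z$ belong to the set in (9), and write $\delta=\delta_{j_l}$. It suffices to verify the hypothesis of (7).

*Case 1: $r_{l-1}\le\delta/4$.* Then $|z-z_0|<\delta/2$, so $B(z,\delta)$ contains $B(z_0,\delta/2)$. On that disk, $F$ vanishes on a set of area at least $\delta^2/4$. This case includes $l=1$.

*Case 2: $r_{l-1}>\delta/4$.* There is a point $z'$ with $|z'-z_0|\le r_{l-1}-\delta/4$ and $|z-z'|<\delta/2$. Thus $B(z',\delta/4)\subset B(z,\delta)\cap B(z_0,r_{l-1})$. Since $\eta t_{j_{l-1}}\ge t_{j_l}$, the induction hypothesis gives $|F|\le e^{-t_{j_l}}$ on $B(z',\delta/4)\setminus\mathcal E_{j_{l-1}}$. This set has area at least $(\pi/16-1/20)\delta^2>\delta^2/10$.

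This proves (9). By (8), $r_m$ can be made arbitrarily large with $i$ fixed. So $|F|\le e^{-\eta t_i}$ throughout the plane, except on a set of area at most $4/t_i$. Letting $i\to\infty$ through good indices gives $F=0$ almost everywhere. Then $\pi\sum c_k\delta_{p_k}=\bar\partial F=0$, which proves (i).

For (ii), consider one entry $P/D$ of $S$, where $P$ and $D$ are polynomials, and let $c_k$ be its residues in (1). For $|z|>1$,
$$\sum_k\frac{c_kD(p_k)}{z-p_k}=P(z)-\sum_kc_k\frac{D(z)-D(p_k)}{z-p_k}.$$
The right side is a polynomial and the left side tends to zero at infinity, so both vanish. By (i), $c_kD(p_k)=0$ for every $k$. Hence only finitely many $c_k$ are nonzero. ∎

*Proof of Corollary 2.* For $y\in\ell^2$, put $c_k=\overline{y_k}e^{-\omega(k)}$. The vector $y$ is orthogonal to all reachable states exactly when $\sum c_kp_k^j=0$ for all $j\ge0$, that is, when $F=0$ on $\{|z|>1\}$. By the Cauchy–Schwarz inequality, $\{c_k\}$ decays at rate $\omega/2$. If $J(\omega)=\infty$, Theorem 2 gives $y=0$. If $J(\omega)<\infty$, the nontrivial expansion of zero described after Theorem 1 gives a nonzero such $y\in\ell^1\subset\ell^2$. ∎

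### C. Proof of Theorem 3

Both bounds come from comparison with one family of functions. Put
$$b=\frac2{a-2},\qquad K_*=\Big(\frac b{\sqrt2}\Big)^b,$$
so that the claimed asymptotic is $K_*(1-r)^{-b}$. Note that $N(t)\sim t\log^at$. For $K>0$ and $R\in[1,2]$, define
$$V(z)=\exp\big(K(R-|z|)^{-b}\big)\quad(|z|<R),\qquad \mu=(K_*/K)^{2/b}.$$

**Lemma 6.** *Fix $K$. Let $t=V(w)$, $L=\log t$, and $s\in[L^{-a},2L^{-a}]$. As $t\to\infty$, uniformly in $R$, $w$, and $s$, the closure of $B(w,s)$ lies in $\{|z|<R\}$, we have $V=(1+o(1))t$ on it, and*
$$\langle V\rangle_{w,s}=t+(\mu+o(1))\frac{N(t)s^2}2. \tag{10}$$

*Proof.* Let $x=R-|w|=(K/L)^{1/b}$. Since $1/b=a/2-1$, we have $s/x=O(L^{-1-a/2})$. So the disk lies in $\{0<|z|<R\}$, and $\log V=L+O(L^{-a/2})$ on it. On the same disk,
$$|\nabla\log V|^2=(1+o(1))\frac{b^2L^2}{x^2}=(2\mu+o(1))L^a,\qquad \Delta\log V=O(L^{a-1}).$$
Hence $\Delta V=(2\mu+o(1))N(t)$. Finally, $\langle V\rangle_{w,s}-V(w)$ is $s^2/4$ times a weighted average of $\Delta V$ over the disk. ∎

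The quantity $N(t)s^2$ is comparable to $t/\log^at$. It is therefore $o(t)$, but grows faster than $\log t$. Also, for large $t$ we have $s\ge n^{-\beta/2}$ whenever $n\ge t$, so Lemmas 2 and 3 are available at this scale.

*Proof of Theorem 3.* For the upper bound we examine the maximum of $|f|e^{-V}$, where $f$ is a polynomial in the dual problem. For the lower bound we examine the maximum of $|F|e^{V}$, where $F$ is the difference between an expansion and its target.

*Upper bound.* Let $K>K_*$ and $R=1$. Then $\mu<1$, and we fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2>\mu$. Let $f$ be a polynomial with $|f(p_k)|\le e^{\omega(k)}$ for all $k$. The function $|f|e^{-V}$ tends to zero at the unit circle, so it attains its maximum $M$ at some $w\in\mathbb D$.

Suppose that $M>1$ and that $t=V(w)$ is large. Let $s=(\log t)^{-a}$. Let $h$ be holomorphic on $B(w,s)$, with $\operatorname{Re}h$ equal to the harmonic extension of the boundary values of $V$, and put $g=fe^{-h}/M$. The maximum principle gives $|g|\le1$, and (10) gives
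$$|g(w)|=\exp\big(-(\mu+o(1))N(t)s^2/2\big).$$
Let $n=N((1-\epsilon)t)\sim(1-\epsilon)N(t)$. Since $\operatorname{Re}h=(1+o(1))t$, we have $|g|\le e^{-(\epsilon-o(1))t}$ on $\mathcal Z_n\cap B(w,s)$. Lemma 3 with $\rho=1-\epsilon$ yields
$$|g(w)|\le e^{-\epsilon t/2}+\exp\big(-((1-\epsilon)^2+o(1))N(t)s^2/2\big).$$
The last two displays are incompatible once $t$ exceeds a threshold independent of $f$.

So either $M\le1$, or $w$ lies in a fixed compact subset of $\mathbb D$, where Lemma 4 bounds $f$. In both cases $|f(q)|\le Ce^{V(q)}$ for all $q\in\mathbb D$, with $C$ independent of $f$. Applying the Hahn–Banach argument of Theorem 1 to the functional $f\mapsto f(q)$ gives
$$\Lambda(q)\le C\exp\exp\big(K(1-|q|)^{-b}\big). \tag{11}$$

*Lower bound.* Let $0<K<K_*$. Then $\mu>1$, and we fix $\epsilon>0$ with $1+2\epsilon<\mu$. Let $r$ be close to $1$, set $R=1+(1-r)^2$, and put $T=V(r)$. Then
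$$\log T\sim K(1-r)^{-b},\qquad \max_{\overline{\mathbb D}}\log V=O(\log^2T). \tag{12}$$
Because $N(T)/T^2\to0$, we can choose $q$ with $|q|=r$ and $d(q,\mathcal Z_{N(T)})\ge T^{-2}$.

Consider any expansion of $1/(z-q)$ with $W=\sum_{k\ge1}|c_k|e^{\omega(k)}<\infty$. Since $\sum_{k\ge1}c_k=1$, we have $W\ge1$. Put $p_0=q$ and $c_0=-1$, and include the term $k=0$ in $F$ and $F_n$. Then $F=0$ for $|z|>1$. Define the closed set
$$\Omega=\{z:|z-p_k|\ge T^{-3}(k+1)^{-2}\text{ for all }k\ge0\}.$$
For any center, the radii of the circles not contained in $\Omega$ form a set of length at most $4T^{-3}$. On $\Omega$ the series converges uniformly, and
$$|F|\le CWT^3,\qquad |F-F_n|\le WT^3\sup_{k>n}(k+1)^2e^{-\omega(k)}. \tag{13}$$

Let $M$ be the maximum of $|F|e^V$ on $\Omega\cap\overline{\mathbb D}$, attained at $w$, and let $t=V(w)$. Since $F$ vanishes outside $\overline{\mathbb D}$, the bound $|F|\le Me^{-V}$ holds on all of $\Omega\cap\{|z|<R\}$. We claim that
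$$M\le We^{2T/3} \tag{14}$$
when $r$ is sufficiently close to $1$, independently of the expansion.

Suppose not. Then $M>W$, and (13) gives $t\ge T/2$. Let $n=N((1+2\epsilon)t)$. Since $\log(k+1)=o(\omega(k))$, (13) also gives
$$|F-F_n|\le Me^{-(1+\epsilon)t}\quad\text{on }\Omega.$$
By (12), $(\log t)^{-a}>4T^{-3}$, so we can choose $s$ as in Lemma 6 with $\partial B(w,s)\subset\Omega$. Then $|F_n|\le2Me^{-V}$ on this circle, while $|F_n(w)|\ge Me^{-t}/2$.

Since $w\in\Omega$ and $n\ge T$, the distance from $w$ to $\{p_0,\dots,p_n\}$ is at least $n^{-6}$. Apply (3) to $F_n$ and use Lemma 2(a), noting that $p_0$ contributes only $O(\log n)$. We obtain
$$\langle V\rangle_{w,s}-t\le\log4+(1+o(1))\frac{ns^2}2=(1+2\epsilon+o(1))\frac{N(t)s^2}2.$$
This contradicts (10) and proves (14).

Now choose a circle in $\Omega$ with center $q$ and radius in $[T^{-2}/4,T^{-2}/2]$. On it, $V=(1+o(1))T$ by Lemma 6, so (14) gives $|F|\le We^{-T/4}$. Apart from $p_0$, every enclosed pole has $\omega(k)>T$, so the residues of these poles have total modulus at most $We^{-T}$. Integrating $F$ term by term around the circle gives
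$$1\le We^{-T/4}+We^{-T}.$$
Thus $\Lambda(q)\ge e^{T/4}/2$. Combining this with (11) and (12), and letting $K\to K_*$ from each side, proves the theorem. ∎

### D. Proofs of Theorem 4 and Corollary 3

We count the poles by assigning to them cells of equal area. We then use a transcendence measure for $\pi$ to show that poles on different spirals cannot be too close.

**Lemma 7.** *Let $\mathcal P_n$ be given by (4). Uniformly over squares $Q$ of side at most $1$,*
$$\#(\mathcal P_n\cap Q)\le2n|Q|/\pi+O(\sqrt n).$$
*If $Q\subset\mathbb D$, then $\#(\mathcal P_n\cap Q)=2n|Q|/\pi+O(\sqrt n)$.*

*Proof.* Let $h=1/(2\sqrt{\pi n})$, $\theta_k=2\sqrt{\pi k}$, and $z_k=h\theta_ke^{i\theta_k}$ for all $k\ge1$. Define
$$C_k=\{xe^{i\theta}:\ \theta_k\le\theta<\theta_{k+1},\ \ h(\theta-\pi)\le x<h(\theta+\pi)\}.$$
Every $z\ne0$ has exactly one argument in $(|z|/h-\pi,|z|/h+\pi]$, and $\theta_1>\pi$. So these cells are disjoint and cover $\{|z|\ge h(\theta_1+\pi)\}$. Their areas are
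$$|C_k|=\int_{\theta_k}^{\theta_{k+1}}2\pi h^2\theta\,d\theta=\frac\pi n.$$
Since $\theta_k(\theta_{k+1}-\theta_k)\le2\pi$, each cell $C_k$ lies within distance $O(n^{-1/2})$ of $z_k$.

The union of the cells with $z_k\in Q$ therefore differs from $Q$ by a set of area $O(n^{-1/2})$. So there are $n|Q|/\pi+O(\sqrt n)$ such indices, and the same count holds for the points $\overline{z_k}$. The set $\mathcal P_n$ consists of exactly those $z_k$ and $\overline{z_k}$ that lie in $\mathbb D$, and these points are distinct by Lemma 8 below. ∎

We use the following consequence of Mahler's transcendence measure [15]. There is a constant $C_0$ such that $|P(\pi)|\ge H^{-C_0}$ whenever $H\ge2$ and $P$ is a nonzero integer polynomial of degree at most two with coefficients bounded in modulus by $H$.

**Lemma 8.** *There is a constant $C$ such that, for $\nu\ge2$, the points $\sqrt{k/n}\,e^{2i\sigma\sqrt{\pi k}}$ with distinct labels $(n,k,\sigma)$, where $1\le k<n\le\nu$ and $\sigma=\pm1$, are at least $\nu^{-C}$ apart.*

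*Proof.* Consider two distinct labels. If $k/n\ne k'/n'$, the moduli differ by at least $1/(2\nu^2)$.

Otherwise the points have a common modulus of at least $\nu^{-1/2}$, and $(k,\sigma)\ne(k',\sigma')$. The angle between them is $2\sqrt\pi|\xi|$, where
$$\xi=j\sqrt\pi-\sigma\sqrt k+\sigma'\sqrt{k'}$$
for some integer $j=O(\sqrt\nu)$. If $j=0$, then $|\xi|\ge1/(2\sqrt\nu)$. If $j\neq0$, then $\xi$ is one of the four numbers $j\sqrt\pi\pm\sqrt k\pm\sqrt{k'}$. Each is $O(\sqrt\nu)$, and their product is
$$(j^2\pi-k-k')^2-4kk'.$$
This is a quadratic in $\pi$ with integer coefficients of size $O(\nu^2)$. Mahler's estimate therefore bounds $|\xi|$ below by a fixed negative power of $\nu$. ∎

*Proof of Theorem 4.* The selections $\mathcal P_2,\dots,\mathcal P_\nu$ contain $\nu(\nu-1)$ poles in total. By Lemma 8, the points of $\mathcal Z_m$ are distinct and at least $m^{-\alpha}$ apart for some $\alpha$, so we may take $\mathcal Z_m'=\mathcal Z_m$.

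Sum Lemma 7 over the complete selections in $\mathcal Z_m$. The final incomplete selection has $O(\sqrt m)$ points. For squares $Q\subset\mathbb D$ of side at most $1$, this gives
$$\#(\mathcal Z_m\cap Q)=m|Q|/\pi+O(m^{3/4}),$$
and the corresponding upper bound holds without the restriction $Q\subset\mathbb D$. For squares of side $m^{-1/10}$, the main term is $m^{4/5}/\pi$, which dominates the error. This proves A3. ∎

*Proof of Corollary 3.* Set $\omega(k)=\phi(n)$ when $p_k\in\mathcal P_n$. The stated tail bound is equivalent to decay at rate $\omega$. The selection $\mathcal P_n$ occupies $2n-2$ indices, each comparable to $n^2$, so $J(\omega)$ is comparable to $\sum_{n\ge2}\sqrt{\phi(n)}/n^2$. The result follows from Theorems 1, 2, and 4. ∎

## V. Conclusion

For pole lists satisfying A1–A2, simple pole approximation can be replaced by an exact expansion, and the attainable decay rates of the residues are exactly those with $\sum\sqrt{\omega(k)}\,k^{-3/2}<\infty$. Beyond this threshold, a series is determined by its values on any set of positive area. Under A3 and for $\omega(k)\sim k/\log^ak$ with $a>2$, the double logarithm of the worst-case cost of a slow pole was found to leading order. All of these conclusions hold for the union of the Archimedes spiral selections.

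The expansions were obtained by duality, and Theorem 3 shows that near-optimal decay can require very large residues. Finding weights that balance decay against residue size in a given design problem remains open, as does the threshold for poles that fill a fractal subset of the disk.
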